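\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\ev}{\vec e_{\mathrm v}}
\newcommand{\dev}{\dot{\vec e}_{\mathrm v}}
\newcommand{\tev}{\tilde e_{\mathrm v}}
\newcommand{\T}{^{\mathrm T}}
\allowdisplaybreaks

\title{A Short Derivation of the Critical Error Angle in\\
Constant Quaternion Difference Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid body can follow a reference attitude at a constant quaternion
difference, and small departures from this motion are described by a
$6\times6$ Jacobian. Mitikiri found that, at a nominal state with nonzero
angular velocity, the Jacobian has purely imaginary eigenvalues for error
angles below $\pi$ and an unstable eigenvalue for error angles between
$\pi$ and $2\pi$. This paper gives a short proof. With the Jacobian held
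fixed, the perturbation of the orthogonality constraint obeys a scalar
oscillator equation whose stiffness changes sign at $\pi$. The other four
eigenvalues come from a $2\times2$ matrix. The argument yields the whole
spectrum, and shows that all solutions of the frozen system are bounded
for error angles strictly between $0$ and $\pi$. We also show that this
boundedness fails when the Jacobian varies along the nominal motion.
\end{abstract}

\section{Introduction}

Attitude tracking from large initial errors is usually treated with
nonlinear feedback. Wen and Kreutz-Delgado \cite{wen} work with an error
quaternion, and Chaturvedi, Sanyal and McClamroch \cite{chaturvedi} with
rotation matrices. Mitikiri and Mohseni \cite{mohseni} account for
aerodynamic dissipation and quasi-static disturbances.

Linearized models have their own stability theory. For example, Zhou
\cite{zhou} gives necessary and sufficient stability conditions for a
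linearized spacecraft model. The work closest to ours is that of Mitikiri
\cite{mitikiri}, who linearizes about motions of constant quaternion
difference and finds a critical error angle for the eigenvalues of the
resulting Jacobian. His proof obtains the sixth-degree characteristic
polynomial from a Schur complement and a $3\times3$ determinant, and reads
it as a cubic. It then applies the cubic discriminant and the
Routh--Hurwitz test, checking the resulting inequalities on plots. We know
of no other proof.

In this paper, we reprove that result (Theorem~\ref{thm:main}) by splitting
the system before any determinant is taken. Two linear combinations of the
state evolve independently of the rest. They exhibit the instability
directly, and stability follows from two values of a quadratic. The model,
the choice of axes, the scaling and the threshold are due to
\cite{mitikiri}. Our contribution is the splitting, together with the
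explicit and ordered frequencies that it gives. As in \cite{mitikiri},
stability is judged by the eigenvalues of the Jacobian at a nominal state.
Section~\ref{sec:frozen} shows that the time-varying version of the
statement is false. No result of \cite{mitikiri} is assumed.

\section{Notation and Terminology}

A quaternion $\check q$ has scalar part $q_0$ and vector part
$\vec q_{\mathrm v}$, and a 3-vector is regarded as a quaternion with
scalar part zero. The product is
\begin{equation*}
\check p\otimes\check q=
\begin{bmatrix}
p_0q_0-\vec p_{\mathrm v}\T\vec q_{\mathrm v}\\
p_0\vec q_{\mathrm v}+q_0\vec p_{\mathrm v}
+\vec p_{\mathrm v}\times\vec q_{\mathrm v}
\end{bmatrix}.
\end{equation*}
The reference and body attitudes are unit quaternions $\check p$ and
$\check q$, with $\dot{\check p}=\check p\otimes\vec v$ and
$\dot{\check q}=\check q\otimes\vec w$. Thus $\vec v$ and $\vec w$ are half
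the angular velocities. The control input is $\dot{\vec w}$. The error
$\check e=\check p^{-1}\otimes\check q$ satisfies
\begin{equation}
\dot{\check e}=\check e\otimes\vec w-\vec v\otimes\check e,
\label{eq:kin}
\end{equation}
and the \emph{error angle} $\theta\in[0,2\pi]$ is defined by
$e_0=\cos(\theta/2)$.

A constant matrix is called \emph{neutrally stable} if all its eigenvalues
lie on the imaginary axis, and \emph{unstable} if one of them has positive
real part. This is the criterion used in \cite[Sec.~V]{mitikiri}.

\section{Constant Difference Attitude Dynamics}

\subsection{Nominal Dynamics}

The difference $\check q-\check p$ is constant exactly when
$\vec v=\check e\otimes\vec w$, that is, when
\begin{equation*}
\sigma:=\ev\T\vec w=0,\qquad \vec v=e_0\vec w+\ev\times\vec w .
\end{equation*}
Inserting this $\vec v$ into the vector part of \eqref{eq:kin}, and taking
the smallest acceleration that preserves $\sigma=0$, gives the model of
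\cite[Eq.~(22)]{mitikiri}:
\begin{equation}
\begin{aligned}
\dev&=(e_0-1)\vec w+\sigma\ev+\ev\times\vec w,\\
\dot{\vec w}&=|\vec w|^2\ev/(1+e_0).
\end{aligned}
\label{eq:model}
\end{equation}
These formulas define the dynamics for $\sigma\ne0$ as well. The state is
$(\ev,\vec w)$, and $e_0=\pm(1-|\ev|^2)^{1/2}$ with a fixed sign. We assume
$e_0\ne0,-1$ throughout this section, since the Jacobian is undefined at
those two values. A state with $\sigma=0$ is called \emph{nominal}.

\subsection{Linearized Dynamics}
\label{sec:lin}

Let $A$ be the Jacobian of \eqref{eq:model} at a fixed nominal state; this
is the matrix in \cite[Eq.~(24)]{mitikiri}. Marking perturbations with
tildes, the linear system with matrix $A$ is
\begin{equation}
\begin{aligned}
\dot{\tilde e}_{\mathrm v}
&=\tilde e_0\vec w+(e_0-1)\tilde w+\tilde\sigma\ev
+\tev\times\vec w+\ev\times\tilde w,\\
\dot{\tilde w}
&=\frac{|\vec w|^2\tev+2(\vec w\T\tilde w)\ev}{1+e_0}
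-\frac{|\vec w|^2\tilde e_0\ev}{(1+e_0)^2},
\end{aligned}
\label{eq:lin}
\end{equation}
where $\tilde e_0=-\ev\T\tev/e_0$ and
$\tilde\sigma=\vec w\T\tev+\ev\T\tilde w$.

Suppose that $\vec w\ne0$, and for now that $e_0<1$. Put $c=e_0$, $s=|\ev|$
and $\kappa=s/(1+c)$. Since $s^2=1-c^2$,
\begin{equation}
s\kappa=1-c,\qquad s-\kappa=c\kappa .
\label{eq:half}
\end{equation}
Choose right-handed orthonormal axes in which $\ev=(s,0,0)$ and
$\vec w=(0,0,|\vec w|)$. Write $\tev=x$ and $\tilde w=|\vec w|y$, and let a
prime denote the derivative with respect to $|\vec w|t$. Then
\eqref{eq:lin} reads
\begin{equation}
\begin{aligned}
x_1'&=x_2+sx_3+c(1-c)y_1,\\
x_2'&=-x_1-(1-c)y_2-sy_3,\\
x_3'&=-(s/c)x_1+sy_2-(1-c)y_3,\\
(1+c)y'&=(x_1/c+2sy_3,\;x_2,\;x_3).
\end{aligned}
\label{eq:comp}
\end{equation}

The idea is to follow the constraint perturbation
$a=\tilde\sigma/|\vec w|$. Define
\begin{equation*}
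a=x_3+sy_1,\qquad b=x_1-(1+c)y_2-sy_3 .
\end{equation*}
By \eqref{eq:half} and \eqref{eq:comp},
\begin{equation}
\begin{aligned}
a'&=-\kappa x_1+sy_2+(1-c)y_3=-\kappa b,\\
b'&=(s-\kappa)x_3+c(1-c)y_1=c\kappa a .
\end{aligned}
\label{eq:ab}
\end{equation}
So $a$ is a free oscillator, $a''=-c\kappa^2a$, and its stiffness has the
sign of $c$.

For the remaining motion let $z=(y_2,y_3)\T$, so that
$(1+c)z'=(x_2,x_3)\T$. Substituting $x_1=b+(1+c)y_2+sy_3$ in the second and
third lines of \eqref{eq:comp} gives
\begin{equation}
(1+c)z''=-Kz-\begin{bmatrix}1\\ s/c\end{bmatrix}b,
\label{eq:z}
\end{equation}
where
\begin{equation*}
K=\begin{bmatrix}2&2s\\ s/c&s^2/c+1-c\end{bmatrix}.
\end{equation*}
The variables $(a,b,z,z')$ determine $x_2$ and $x_3$, then $x_1$, and then
$y_1$ because $s\ne0$. They are therefore linear coordinates, and in them
the system \eqref{eq:ab}--\eqref{eq:z} is block triangular. Its
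characteristic polynomial is the product of those of the two blocks. With
$\mu=-(1+c)\lambda^2/|\vec w|^2$, this says
\begin{equation}
\det(\lambda I-A)=\frac{|\vec w|^6}{(1+c)^3}\,(\mu_0-\mu)\,Q(\mu),
\label{eq:factor}
\end{equation}
where $\mu_0=(1+c)c\kappa^2=c(1-c)$ and
\begin{equation}
Q(\mu)=\det(\mu I-K)=(\mu-2)(\mu-1+c)-\frac{s^2}{c}\,\mu .
\label{eq:Q}
\end{equation}

If $c<0$, then $\mu_0<0$, and $A$ has a positive real eigenvalue. If
$0<c<1$, then
\begin{align*}
Q(\mu_0)&=(1-c)^2\bigl[(2-\mu_0)-(1+c)\bigr]=(1-c)^4>0,\\
Q(1-c)&=-(1-c)s^2/c<0 .
\end{align*}
As $Q$ is a monic quadratic and $0<\mu_0<1-c$, its roots $\mu_1,\mu_2$ are
real and satisfy
\begin{equation}
0<\mu_0<\mu_1<1-c<\mu_2 .
\label{eq:order}
\end{equation}
Hence $A$ has six distinct imaginary eigenvalues. It is diagonalizable, so
$\exp(At)$ is bounded. (The test point $1-c$ comes from the classical
interlacing for rank-one changes of a diagonal matrix \cite{golub}, here
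$\operatorname{diag}(0,1-c)$.)

At $c=1$, equations \eqref{eq:comp} hold with any first axis perpendicular
to $\vec w$. Their coefficients are continuous there, so \eqref{eq:factor}
persists, with $\mu_0=0$ and $Q(\mu)=\mu(\mu-2)$. This completes the proof
of the following theorem.

\begin{theorem}
\label{thm:main}
Let $A$ be the Jacobian of \eqref{eq:model} at a nominal state with
$\vec w\ne0$ and $c=e_0\in(-1,0)\cup(0,1]$. Its eigenvalues, with
multiplicity, are
\begin{equation*}
\pm|\vec w|\sqrt{-\mu_j/(1+c)},\qquad j=0,1,2,
\end{equation*}
where $\mu_0=c(1-c)$ and $\mu_1,\mu_2$ are the roots of \eqref{eq:Q}.
\begin{enumerate}
\item For $0\le\theta<\pi$, $A$ is neutrally stable. For $0<\theta<\pi$,
its eigenvalues are moreover distinct, and $\exp(At)$ is bounded for
$t\in\mathbb R$.
\item For $\pi<\theta<2\pi$, $A$ is unstable, with the positive eigenvalue
$|\vec w|\tan(\theta/4)\sqrt{-\cos(\theta/2)}$.
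\end{enumerate}
\end{theorem}

The restrictions are needed. If $\vec w=0$, then \eqref{eq:lin} shows that
$A^2=0$, and there is no threshold. If $\theta=0$ and $\vec w\ne0$, then
$x_3'=0$ and $y_3'=x_3/2$, so $\exp(At)$ is unbounded.

\subsection{Frozen and Time-Varying Coefficients}
\label{sec:frozen}

A nominal state with $\vec w\ne0$ and $0<|e_0|<1$ is not an equilibrium,
and $A$ changes along the motion through it. Pointwise eigenvalues need not
decide the stability of a time-varying system \cite{markus}. The standard
time-rescaling argument shows that they do not decide it here.

From \eqref{eq:model},
\begin{equation*}
\dot\sigma=\sigma^2,\quad \dot e_0=(e_0-1)\sigma,\quad
\frac{d}{dt}|\vec w|^2=\frac{2\sigma|\vec w|^2}{1+e_0}.
\end{equation*}
A solution starting at such a state therefore stays nominal, keeps $e_0$
and $|\vec w|$ constant, and exists for all time. For every $k>0$, the pair
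$(\ev(kt),k\vec w(kt))$ also solves \eqref{eq:model}. Differentiating at
$k=1$ shows that
\begin{equation*}
(\tev,\tilde w)=(t\dev,\;\vec w+t\dot{\vec w})
\end{equation*}
solves \eqref{eq:lin} with coefficients evaluated along the motion. This
solution is unbounded, because $|\dev|^2=2(1-e_0)|\vec w|^2$ is a positive
constant. Thus the boundedness in Theorem~\ref{thm:main} cannot be extended
to the time-varying linearization.

\section{Attitude Control Law}

For completeness we also prove the convergence statement for the nonlinear
controller of \cite[Sec.~IV-B]{mitikiri}, which is independent of
Theorem~\ref{thm:main}. We use the Lyapunov function of that paper, but do
not need its appeal to Barbalat's lemma.

Let $\vec v$ be continuously differentiable on $[0,\infty)$ and let $u$ be
a real constant. Let $L$ be a constant matrix with
$\xi\T L\xi\ge\ell|\xi|^2$ for all $\xi\in\mathbb R^3$, where $\ell>0$. The
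target velocity and the control law are
\begin{align*}
\vec f&=e_0\vec v-\ev\times\vec v-u\,e_0\ev\ev\T\vec v/|\ev|,\\
\dot{\vec w}&=\dot{\vec f}-L(\vec w-\vec f).
\end{align*}
The last term of $\vec f$ is taken to be zero at $\ev=0$, which makes
$\vec f$ locally Lipschitz in $(\check e,\vec v)$. Solutions are understood
to be locally absolutely continuous and to satisfy the law almost
everywhere.

For $\vec d=\vec w-\vec f$ the law is $\dot{\vec d}=-L\vec d$, or
equivalently $\vec w=\vec f+\exp(-Lt)\vec d(0)$. With this $\vec w$,
\eqref{eq:kin} is a locally Lipschitz equation on the compact unit sphere.
Every initial state thus has a unique solution for all $t\ge0$. Since
$\frac{d}{dt}|\vec d|^2\le-2\ell|\vec d|^2$,
\begin{equation*}
|\vec w(t)-\vec f(t)|\le\exp(-\ell t)\,|\vec w(0)-\vec f(0)| .
\end{equation*}
This is global exponential convergence of the velocity to its target. It
makes no assertion about convergence of $\check e$.

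\section{Validation against the Earlier Formulas}

This section is a cross-check and is not part of the proof. Expanding
\eqref{eq:Q} gives
\begin{equation*}
Q(\mu)=\mu^2-(1/c+3-2c)\mu+2(1-c),
\end{equation*}
and hence
\begin{multline*}
(\mu_0-\mu)Q(\mu)=-\mu^3+(1/c+3-c-c^2)\mu^2\\
-(1-c)(3+3c-2c^2)\mu+2c(1-c)^2 .
\end{multline*}
This is the cubic of \cite[Eq.~(30)]{mitikiri}, whose variable is $-\mu$.
At $c=1/2$, for instance, its roots in $\mu$ are $1/4$, $2-\sqrt3$ and
$2+\sqrt3$, in agreement with \eqref{eq:order}.

The discriminant of $Q$ is $(1+c)\Delta/c^2$, where
\begin{equation*}
\Delta=1+5c-8c^2+4c^3
\end{equation*}
is the polynomial in \cite[Eq.~(31)]{mitikiri}. That paper associates
instability with the sign change of $\Delta$ near $c=-0.16$ in its
Section~III, and with $c=0$ in its Section~V. Theorem~\ref{thm:main}
confirms the latter threshold. The sign change of $\Delta$ only marks where
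$\mu_1$ and $\mu_2$ become nonreal. At $c=-1/10$, for example,
$\Delta=0.416$ is positive, yet $A$ has the eigenvalue
$|\vec w|\sqrt{11/90}$.

\section{Conclusion}

At nonzero angular velocity, the critical error angle $\pi$ of the frozen
linearization comes from one scalar equation, $a''=-c\kappa^2a$, for the
perturbation of the orthogonality constraint. Separating this mode leaves a
$2\times2$ problem that two sign evaluations settle. It would be useful to
find a feedback that turns these pointwise spectral properties into
stability along the moving trajectory.

\end{document}
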